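# Exact backward errors for the two-level orthogonal Arnoldi method, and a graded variant for heavily damped problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subspace computed by the two-level orthogonal Arnoldi (TOAR) method for a matrix recurrence of any order $d\ge2$. If the process does not break down and its weighted residual is small, we prove that this subspace is exactly a $d$th-order Krylov subspace for nearby coefficients and starting vectors. This removes the forward error from the theorem of Meerbergen and Pérez for $d=2$, and allows a separate weight for each coefficient. For heavily damped quadratic problems, where $\kappa=\|A\|_2^2/\|B\|_2\gg1$, we show that a normwise residual of relative size $\epsilon$ cannot guarantee a coefficientwise backward error below order $\epsilon\kappa$, whatever the scaling parameter. We then modify the second level of TOAR and leave the work on vectors of length $n$ unchanged. Under standard assumptions on the orthogonalizations, and up to dimensional factors, the modified method has coefficientwise backward error $O(\epsilon\log\kappa)$ on these problems in working precision. For general $d$, the analogous bound holds relative to the Newton polygon of the coefficient norms. If the short vectors are kept in sufficiently high precision, the error is $O(\epsilon)$ relative to each nonzero coefficient.

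## 1. Introduction

Let $d\ge 2$ and $\mathcal A=[A_1\ \cdots\ A_d]$, with $A_l\in\mathbb C^{n\times n}$. Collect $d$ starting vectors in a nonzero block vector $\mathbf r=(r_0;r_{-1};\dots;r_{1-d})$. The recurrence
$$r_i=A_1r_{i-1}+\dots+A_dr_{i-d},\qquad i\ge1,$$
generates the *$d$th-order Krylov subspace*
$$\mathcal G_k(\mathcal A;\mathbf r):=\operatorname{span}\{r_{1-d},\dots,r_{k-1}\}.$$
For $d=2$ we write $A=A_1$ and $B=A_2$. This case is the second-order Krylov subspace of Bai and Su [1].

These subspaces are search spaces for polynomial eigenvalue problems and for model order reduction. The usual way to compute a basis is the TOAR method [6, 9], which was extended to higher degree in [5, 11]. Lu, Su and Bai [6] proved that TOAR is backward stable for the companion matrix. Meerbergen and Pérez [7] deduced that, for $d=2$, the computed subspace is *close* to a second-order Krylov subspace of perturbed matrices $A+\Delta A$ and $B+\Delta B$. For heavily damped problems, their best bound on $\|\Delta B\|_2/\|B\|_2$ is the unit roundoff times $\|A\|_2^2/\|B\|_2$. They left the treatment of this case open.

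We improve their theorem in two steps. Theorem 3.1 turns a small residual, in the absence of breakdown, into a pure backward error. It applies to every order $d$ and to arbitrary weights. Proposition 4.1 shows that a normwise residual bound cannot settle the heavily damped case for any scaling parameter. We therefore introduce a graded variant of TOAR, analyzed in Theorem 5.1 and Corollary 5.2. Under the usual assumptions on orthogonalization, it replaces the factor $\|A\|_2^2/\|B\|_2$ by its logarithm in working precision. With more precision on the short vectors only, it removes the factor altogether.

Several ingredients have precedents. Restoring the structure of a perturbed companion matrix by transformations near the identity goes back to Van Dooren and Dewilde [12], and is the main tool of [7]. Tisseur and Van Barel [10] scale a companion pencil with all its tropical roots at once. For scalar polynomials, they obtain backward errors relative to the Newton polygon, under the assumption that the QZ algorithm commits graded errors. Our weighting is essentially theirs, and Lemma 3.4 is a block counterpart of their elimination argument. Pérez [8] notes that this assumption on QZ remains unproved, and obtains coefficientwise bounds for individual eigenpairs from several scaled pencils. Neither paper concerns Krylov subspaces. Finally, orthogonalizing after each factor of a product is the principle of the periodic Arnoldi method of Kressner [4]. We apply it to an artificial factorization of the scaling matrix, and prove that this yields the graded errors that we need.

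We use boldface for matrices and vectors with $d$ block rows, and denote their blocks by superscripts $[1],\dots,[d]$. A block vector is *simple* if only its first block is nonzero. The norm $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $X^\dagger$ is the pseudoinverse. For a matrix with $n\times n$ blocks $X_{ij}$, we put
$$\|X\|_{\rm b}:=\Big(\sum_{i,j}\|X_{ij}\|^2\Big)^{1/2}.$$
This norm is submultiplicative, and $\|X\|\le\|X\|_{\rm b}\le\|X\|_F$. In our statements and proofs, $O(x)$ denotes a quantity bounded by an absolute constant times $x$.

## 2. The TOAR method and the stability analysis by Meerbergen and Pérez

Let $J=[I_{(d-1)n}\ \ 0]$, and let $C=\begin{bmatrix}\mathcal A\\ J\end{bmatrix}$ be the companion matrix. Since $C^j\mathbf r=(r_j;\dots;r_{j+1-d})$, the blocks of $\mathbf r,C\mathbf r,\dots,C^k\mathbf r$ span $\mathcal G_{k+1}(\mathcal A;\mathbf r)$.

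Fix positive *weights* $w_1,\dots,w_d$. Put $w_0=1$, $\gamma_l=w_l/w_{l-1}$, and
$$W=\operatorname{diag}(w_l)\otimes I_n,\qquad \Gamma=\operatorname{diag}(\gamma_l)\otimes I_n,\qquad T=[A_1/w_1\ \cdots\ A_d/w_d].$$
Then
$$WCW^{-1}=\Gamma M,\qquad M:=\begin{bmatrix}T\\ J\end{bmatrix}. \tag{2.1}$$
The choice $w_l=1$ gives the unscaled problem. The choice $w_l=\alpha^{-l}$ gives the usual scaling $A_l\mapsto\alpha^lA_l$ used in [7]. Two numbers describe the weights:
$$\kappa:=\frac{\max_l\gamma_l}{\min_l\gamma_l},\qquad 
\theta:=\max\Big\{\frac{w_pw_q}{w_aw_b}:\ p+q=a+b,\ \ 0\le p\le a,b\le q\le d\Big\}.$$
Both are at least $1$. Moreover, $\theta=1$ when the weights are log-concave, that is, when $\gamma_1\ge\dots\ge\gamma_d$.

TOAR runs the Arnoldi process on $\Gamma M$, starting from $W\mathbf r$. It stores the basis in the compact form $\mathbf V_{k+1}=(I_d\otimes Q)\mathbf U_{k+1}$, and each step adds at most one column to $Q$. Accordingly, a *TOAR decomposition of length $k\ge1$* consists of:

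- matrices $Q\in\mathbb C^{n\times m}$ and $\mathbf U_{k+1}\in\mathbb C^{dm\times(k+1)}$ of full column rank, with $m\le k+d$;
- an upper Hessenberg matrix $\underline H_k\in\mathbb C^{(k+1)\times k}$ with nonzero subdiagonal entries, which means that no breakdown has occurred.

Its *residual* is
$$R:=\Gamma M\mathbf V_k-\mathbf V_{k+1}\underline H_k, \tag{2.2}$$
where $\mathbf V_k$ holds the first $k$ columns of $\mathbf V_{k+1}$. We write $\mathbf v_1$ for the first column. The definition imposes no orthogonality.

For $d=2$ and $w_l=1$, the analysis in [6] gives nearly orthonormal factors and $\|R\|\le\epsilon\|C\|$, where $\epsilon$ is a modest multiple of the unit roundoff. From this, [7, Theorem 3.1 and Corollary 3.3] concludes the following, to first order in $\epsilon$. The computed subspace lies within distance $O(\epsilon)\|C\|$ of a second-order Krylov subspace of matrices with
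$$\|\Delta A\|=O(\epsilon)\|C\|,\qquad \|\Delta B\|=O(\epsilon)\|C\|^2. \tag{2.3}$$
When $\|A\|^2\gg\|B\|$, the scalings considered in [7, Section 4] give only $\|\Delta B\|=O(\epsilon)\|A\|^2$.

## 3. Backward stability of the TOAR method in computing a basis of $\mathcal G_{k+1}(\mathcal A;\mathbf r)$

We first state the main perturbation theorem. Its proof follows two lemmas at the end of the section.

**Theorem 3.1.** *Consider a TOAR decomposition of length $k$ with residual (2.2). Write*
$$E:=-\Gamma^{-1}R\,\mathbf V_k^\dagger=\begin{bmatrix}E_1\\E_2\end{bmatrix},$$
*where $E_1$ is the first block row. Let $\eta_1,\eta_2>0$ satisfy $\|E_1\|\le\eta_1$ and $\|E_2\|_{\rm b}\le\eta_2$, and assume that*
$$\xi:=(d-1)\,\theta\,\eta_2\le\tfrac14 .$$
*Then there are $\Delta\mathcal A=[\Delta A_1\ \cdots\ \Delta A_d]$ and $\widetilde{\mathbf r}$ such that*
$$\operatorname{span}\{Q\}=\mathcal G_{k+1}(\mathcal A+\Delta\mathcal A;\widetilde{\mathbf r}), \tag{3.1}$$
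*with $\|W\widetilde{\mathbf r}-\mathbf v_1\|\le2\xi\|\mathbf v_1\|$ and*
$$\frac{\|\Delta A_1\|}{w_1}\le2(\eta_1+\xi),\qquad 
\frac{\|\Delta A_l\|}{w_l}\le2\eta_1+3(1+\|T\|)\,\xi\quad(1\le l\le d). \tag{3.2}$$
*If $\mathbf v_1$ is simple and $m\le k+1$, one can take $W\widetilde{\mathbf r}=\mathbf v_1$.*

The bounds do not involve $\kappa$, and Section 5 relies on this. For the unmodified method, the theorem gives (2.3) with no forward error and no neglected terms.

**Corollary 3.2.** *Let $d=2$ and $w_1=w_2=1$. Suppose that a TOAR decomposition satisfies $\sigma_{\min}(\mathbf V_{k+1})\ge1/2$ and $\|R\|\le\epsilon\|C\|\le1/12$, with $\epsilon>0$. Then (3.1) holds with*
$$\|\Delta A\|\le10\,\epsilon\|C\|,\qquad\|\Delta B\|\le22\,\epsilon\|C\|^2,\qquad\|\widetilde{\mathbf r}-\mathbf v_1\|\le6\,\epsilon\|C\|\,\|\mathbf v_1\|.$$

*Proof.* We have $\|E\|\le2\epsilon\|C\|$ and $\|E_2\|_{\rm b}\le\sqrt2\|E\|$. Apply Theorem 3.1 with $\eta_1=2\epsilon\|C\|$ and $\eta_2=3\epsilon\|C\|$, and use $\max\{1,\|T\|\}\le\|C\|$. $\square$

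**Remark 3.3.** For $d=2$ and $w_l=1$, the similarity constructed below is the one in [7, Lemma 3.5]. The forward error in [7] disappears because the lower block of the residual has its columns in the computed subspace. The similarity therefore leaves this subspace invariant, block by block.

The first lemma restores the companion structure while respecting both the weights and a given subspace.

**Lemma 3.4.** *Let $E=\begin{bmatrix}E_1\\E_2\end{bmatrix}$ satisfy $\|E_1\|\le\eta_1$, $\|E_2\|_{\rm b}\le\eta_2$ and $\xi=(d-1)\theta\eta_2\le1/4$. Suppose that every block of $E_2$ has its range in a subspace $\mathcal S\subseteq\mathbb C^n$. Then there are $X$ and $\Delta T$ such that*
$$(I+X)\,\Gamma(M+E)=\Gamma\begin{bmatrix}T+\Delta T\\ J\end{bmatrix}(I+X). \tag{3.3}$$
*The first block column of $X$ is zero, every block of $X$ has its range in $\mathcal S$, and $\|X\|\le\frac43\xi$. Moreover,*
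$$\|\Delta T\|\le\tfrac32\eta_1+\big(\tfrac52+2\|T\|\big)\xi,$$
*and the first block of $\Delta T$ has norm at most $\eta_1+\frac53\xi$.*

*Proof.* We look for $X$ with zero first block column, and write
$$Z:=\Gamma^{-1}X\Gamma=\begin{bmatrix}0&Z_1\\0&Z_2\end{bmatrix},$$
where $Z_1$ is one block row. Equation (3.3) is equivalent to the pair
$$JX-Z_2J=E_2+Z_2E_2, \tag{3.4}$$
$$\Delta T\,(I+X)=E_1+Z_1(J+E_2)-TX. \tag{3.5}$$

We first solve $JX-Z_2J=F$ for a given $F$ with blocks $F_{ij}$, $2\le i\le d$, $1\le j\le d$. Substitute
$$X_{ij}=\frac{w_i}{w_j}x_{ij},\qquad Z_{ij}=\frac{w_{i-1}}{w_{j-1}}x_{ij},\qquad F_{ij}=\frac{w_{i-1}}{w_j}f_{ij}.$$
The equation becomes $x_{i-1,j}-x_{i,j+1}=f_{ij}$, with $x_{i1}=x_{i,d+1}=0$. It is solved by
$$x_{ij}=\sum_{s=0}^{d-j}f_{i+1+s,\,j+s}\quad(j>i),\qquad 
x_{ij}=-\sum_{s=1}^{j-1}f_{i+1-s,\,j-s}\quad(j\le i).$$
Thus $X_{ij}$ and $Z_{ij}$ are linear combinations of blocks from one block diagonal of $F$. The moduli of the coefficients are as follows.

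| | in $X_{ij}$ | in $Z_{ij}$ |
|---|---|---|
| $j>i$ | $\dfrac{w_iw_{j+s}}{w_jw_{i+s}}$ | $\dfrac{w_{i-1}w_{j+s}}{w_{j-1}w_{i+s}}$ |
| $j\le i$ | $\dfrac{w_{j-s}w_i}{w_jw_{i-s}}$ | $\dfrac{w_{j-s}w_{i-1}}{w_{j-1}w_{i-s}}$ |

In each ratio, the two indices in the denominator lie between those in the numerator and have the same sum. Each ratio is therefore at most $\theta$.

A block diagonal of $F$, $X$ or $Z$ has at most $d-1$ nonzero blocks. Different diagonals of $X$ or $Z$ use different diagonals of $F$. By the Cauchy–Schwarz inequality, the linear maps $F\mapsto X(F)$ and $F\mapsto Z(F)$ satisfy
$$\|X(F)\|_{\rm b},\ \|Z(F)\|_{\rm b}\le(d-1)\theta\|F\|_{\rm b}.$$

Now consider the map $F\mapsto E_2+Z_2(F)E_2$. It preserves the linear space of matrices whose blocks have their ranges in $\mathcal S$, and it is a contraction with constant $\xi\le1/4$. Its fixed point in that space satisfies $\|F\|_{\rm b}\le\frac43\eta_2$. The corresponding $X$ solves (3.4), has blocks with ranges in $\mathcal S$, and satisfies $\|X\|,\|Z\|\le\frac43\xi\le\frac13$.

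Hence $\|(I+X)^{-1}\|\le\frac32$, and (3.5) defines $\Delta T$. Since $\eta_2\le\xi\le\frac14$, we have $\|Z_1(J+E_2)\|\le\frac53\xi$, which gives the bound on $\|\Delta T\|$. The last claim follows from the first block column of (3.5), in which $X$ does not appear. $\square$

Lemma 3.4 will give one inclusion in (3.1). The second lemma upgrades that inclusion to an equality.

**Lemma 3.5.** *Suppose that $\mathcal G_{k+1}(\mathcal A;\mathbf r)\subseteq\mathcal S$, that $\dim\mathcal S\le k+d$, and that $\mathbf r,C\mathbf r,\dots,C^{k-1}\mathbf r$ are linearly independent. Then there are $\mathcal A'$ and $\mathbf r'$, arbitrarily close to $\mathcal A$ and $\mathbf r$, with $\mathcal G_{k+1}(\mathcal A';\mathbf r')=\mathcal S$. If $\dim\mathcal S\le k+1$ and $r_0\ne0$, one can take $\mathbf r'=\mathbf r$.*

*Proof.* The $k+d$ vectors $r_{1-d},\dots,r_k$ lie in $\mathcal S$. Hence there are families $r'_{1-d},\dots,r'_k$, arbitrarily close to them, that span $\mathcal S$. Under the additional hypothesis, it suffices to move $r_1,\dots,r_k$.

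Let $P'$ have columns $(r'_{j-1};\dots;r'_{j-d})$ for $j=1,\dots,k$. It is close to $[\mathbf r\ \cdots\ C^{k-1}\mathbf r]$, so it has full column rank and a bounded pseudoinverse. Put
$$\mathcal A'=\mathcal A+\big([r'_1\ \cdots\ r'_k]-\mathcal AP'\big)(P')^\dagger.$$
Then $\mathcal A'P'=[r'_1\ \cdots\ r'_k]$, so the new vectors obey the recurrence with coefficients $\mathcal A'$. Finally, $\mathcal A'\to\mathcal A$ as the $r'_i$ tend to the $r_i$. $\square$

*Proof of Theorem 3.1.* Let $\mathcal S=\operatorname{span}\{Q\}$. By the definition of $E$,
$$\Gamma(M+E)\mathbf V_k=\mathbf V_{k+1}\underline H_k.$$
For $l\ge2$, the $l$th block of $R$ is $\gamma_lV_k^{[l-1]}-V_{k+1}^{[l]}\underline H_k$, whose columns lie in $\mathcal S$. So the blocks of $E_2$ have their ranges in $\mathcal S$, and Lemma 3.4 applies.

Put $\widetilde{\mathbf V}_{k+1}=(I+X)\mathbf V_{k+1}$. This matrix has full column rank, and the columns of its blocks lie in $\mathcal S$. Let $\widetilde C$ be the companion matrix of $\widetilde{\mathcal A}=(T+\Delta T)W$. By (2.1) and (3.3),
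$$\widetilde C\,W^{-1}\widetilde{\mathbf V}_k=W^{-1}\widetilde{\mathbf V}_{k+1}\underline H_k.$$

Set $\widetilde{\mathbf r}=W^{-1}(I+X)\mathbf v_1$. The subdiagonal entries of $\underline H_k$ are nonzero. Therefore $\widetilde{\mathbf r},\dots,\widetilde C^k\widetilde{\mathbf r}$ form a basis of the range of $W^{-1}\widetilde{\mathbf V}_{k+1}$. In particular, they are independent and $\mathcal G_{k+1}(\widetilde{\mathcal A};\widetilde{\mathbf r})\subseteq\mathcal S$.

The estimates of Lemma 3.4 are strictly smaller than those claimed, because $\eta_1,\xi>0$. This leaves room for the perturbation of Lemma 3.5, which gives (3.1). If $\mathbf v_1$ is simple, then $X\mathbf v_1=0$, and the last claim follows from the second part of Lemma 3.5. $\square$

## 4. The limits of scaling for heavily damped problems

With $w_l=\alpha^{-l}$, the matrix $M$ is the scaled companion matrix, and the normwise residual bound reads $\|\Gamma^{-1}R\|\le\epsilon\|M\|$. We show that this information cannot remove the factor $\|A\|^2/\|B\|$ for any $\alpha$, even if a forward error is allowed.

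Let $0<\beta\le\frac12$ and $0<\epsilon\le\beta^4/2$. With $e_1,\dots,e_6$ the coordinate vectors of $\mathbb C^6$, define
$$A=e_2e_1^T-\beta e_6e_2^T,\qquad B=\beta(e_3+e_6)e_1^T+\beta^2e_4e_2^T+\beta^2e_5e_3^T,$$
and take $r_{-1}=e_1$, $r_0=e_2$. Then $\|A\|=1$ and $\|B\|=\sqrt2\beta$.

**Proposition 4.1.** *For these data and every $\alpha>0$, there is a TOAR decomposition of length $3$ for the weights $w_l=\alpha^{-l}$ with the following properties. The factors $Q$ and $\mathbf U_4$ have orthonormal columns, $\mathbf v_1$ is a multiple of $W\mathbf r$, and $\|\Gamma^{-1}R\|\le\epsilon\|M\|$. Furthermore, suppose that*
$$\|\Delta A\|\le\eta\|A\|,\quad\|\Delta B\|\le\eta\|B\|,\quad\|\widetilde r_0-r_0\|\le\eta,\quad\|B\|\,\|\widetilde r_{-1}-r_{-1}\|\le\eta,$$
*and that every unit vector of $\mathcal G_4([A+\Delta A\ \ B+\Delta B];\widetilde{\mathbf r})$ lies within distance $\eta$ of $\operatorname{span}\{Q\}$. Then*
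$$\eta\ge\frac{\epsilon}{16}\,\frac{\|A\|^2}{\|B\|}.$$

*Proof.* Let $C'=C+\operatorname{diag}(0,\epsilon e_1e_2^T)$. The vectors $\mathbf r,C'\mathbf r,C'^2\mathbf r,C'^3\mathbf r$ are
$$\begin{bmatrix}e_2\\e_1\end{bmatrix},\quad
\begin{bmatrix}\beta e_3\\e_2\end{bmatrix},\quad
\begin{bmatrix}\beta^2e_4\\ \beta e_3+\epsilon e_1\end{bmatrix},\quad
\begin{bmatrix}\beta^3e_5+\epsilon\beta(e_3+e_6)\\ \beta^2e_4\end{bmatrix}.$$
They are independent, and their blocks span $\mathcal S=\operatorname{span}\{e_1,e_2,e_3,e_4,\beta^2e_5+\epsilon e_6\}$. Run three exact Arnoldi steps on
$$WC'W^{-1}=\Gamma\big(M+\operatorname{diag}(0,\alpha\epsilon e_1e_2^T)\big),$$
starting from $W\mathbf r$. This gives a decomposition with $\operatorname{span}\{Q\}=\mathcal S$ and $\|\Gamma^{-1}R\|\le\alpha\epsilon\le\epsilon\|M\|$.

Assume that $\eta<\epsilon/(22\beta)$, so that $\eta<\beta^3/44$. The unperturbed sequence is $r_1=\beta e_3$, $r_2=\beta^2e_4$, $r_3=\beta^3e_5$. The differences $\delta_i=\|\widetilde r_i-r_i\|$ satisfy
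$$\delta_i\le(1+\eta)(\delta_{i-1}+\|B\|\delta_{i-2})+2\eta.$$
Hence $\delta_1\le5\eta$, $\delta_2\le9\eta$ and $\delta_3\le17\eta\le\beta^3/2$. It follows that $\|\widetilde r_i\|\le\frac32\beta^i$ for $0\le i\le3$, and that $|e_5^T\widetilde r_3|\ge\beta^3/2$.

The vector $e_6-\epsilon\beta^{-2}e_5$ is orthogonal to $\mathcal S$ and has norm at most $1.01$. The distance hypothesis therefore gives
$$|e_6^T\widetilde r_3|\ge\epsilon\beta/2-\eta\beta^2. \tag{4.1}$$

On the other hand, let $g_i=\Delta A\,\widetilde r_{i-1}+\Delta B\,\widetilde r_{i-2}$. Then $\|g_2\|\le5\eta\beta$ and $\|g_3\|\le5\eta\beta^2$. Using $e_6^TA=-\beta e_2^T$, $e_6^TB=\beta e_1^T$, $e_2^TA=e_1^T$ and $e_2^TB=0$, we obtain
$$e_6^T\widetilde r_3=-\beta\,(e_2^T\widetilde r_2-e_1^T\widetilde r_1)+e_6^Tg_3=-\beta e_2^Tg_2+e_6^Tg_3.$$
Thus $|e_6^T\widetilde r_3|\le10\eta\beta^2$. Together with (4.1), this contradicts $\eta<\epsilon/(22\beta)$. So $\eta\ge\epsilon/(22\beta)\ge\epsilon/(16\|B\|)$. $\square$

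The proposition limits what can be deduced from the residual bound. It does not assert that the rounding errors of a particular implementation attain this limit.

## 5. Grading the second level for improving the numerical stability of the TOAR procedure

In this section the weights satisfy $w_l\ge\|A_l\|$, so that $\|T\|\le\sqrt d$. Theorem 3.1 asks for a residual that is small after multiplication by $\Gamma^{-1}$. A single orthogonalization of a vector scaled by $\Gamma$ guarantees this only up to a factor $\kappa$. We therefore apply $\Gamma$ in $N$ stages, each with condition number $\kappa^{1/N}$, and orthogonalize after every stage. Since $\Gamma$ is compatible with the compact representation, all the stages act on short vectors.

Let
$$D=\operatorname{diag}(\gamma_l^{1/N})\otimes I_m,$$
where $m$ is the current number of columns of $Q$. The call $(Y,h)\leftarrow\operatorname{orth}(Y,z)$ orthogonalizes $z$ against $Y$ and returns coefficients $h$ with $z\approx Yh$ for the updated $Y$. Either it appends the normalized remainder to $Y$, and then the last entry of $h$ is nonzero, or it discards a negligible remainder. Whenever $Q$ grows, all short vectors are padded with zeros.

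**Algorithm 1 (graded TOAR with $N\ge1$ stages).**

*Initialization.* By a QR factorization of the blocks of $W\mathbf r$, compute $Q$, with at most $d$ columns, and $\mathbf u_1$ such that $(I_d\otimes Q)\mathbf u_1=W\mathbf r/\|W\mathbf r\|$. If $\mathbf r$ is simple, take $Q=[r_0/\|r_0\|]$ and let $\mathbf u_1$ be the first coordinate vector. For $i=1,\dots,N$, let $\mathbf Y_i$ consist of the single column $D^{i-N}\mathbf u_1/\|D^{i-N}\mathbf u_1\|$.

*For $j=1,\dots,k$:*

1. Compute $z=\sum_{l=1}^dw_l^{-1}A_l\,(Qu_j^{[l]})$ and $(Q,s_j)\leftarrow\operatorname{orth}(Q,z)$.
2. Set $\mathbf y=(s_j;u_j^{[1]};\dots;u_j^{[d-1]})$.
3. For $i=1,\dots,N$, call $(\mathbf Y_i,h)\leftarrow\operatorname{orth}(\mathbf Y_i,D\mathbf y)$. If no column is appended, stop (breakdown). Otherwise, replace $\mathbf y$ by the new column.
4. Set $\mathbf u_{j+1}=\mathbf y$.

Thus $\mathbf Y_N=\mathbf U_{k+1}$. For $N=1$ this is TOAR applied to (2.1), and in exact arithmetic the result does not depend on $N$. Vectors of length $n$ occur only in the initialization and in step 1, exactly as in TOAR. The other steps need $O(Ndmk^2)$ operations and $O(Ndmk)$ storage in total, independently of $n$.

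We allow different accuracies, $\epsilon>0$ for the long vectors and $\epsilon_s>0$ for the short ones. The computed quantities are assumed to satisfy the following conditions.

- **(F1)** The singular values of $Q,\mathbf Y_1,\dots,\mathbf Y_N$ lie in $[\frac12,2]$.
- **(F2)** We have $\big\|(I_d\otimes Q)\mathbf u_1-W\mathbf r/\|W\mathbf r\|\big\|\le\epsilon$, and $\|T(I_d\otimes Q)\mathbf u_j-Qs_j\|\le\epsilon$ for $j\le k$.
- **(F3)** Each call in step 3, with input $D\mathbf y$, satisfies $\|D\mathbf y-\mathbf Y_ih\|\le\epsilon_s\|D\|\,\|\mathbf y\|$. For $i\ge2$, the same inequality holds for the first columns of $\mathbf Y_{i-1}$ and $\mathbf Y_i$, with some nonzero scalar $h$.

These conditions say only that the matrix–vector products, normalizations and orthogonalizations are normwise stable. They hold, for example, when orth is Householder QR performed column by column [13]. For a $p\times q$ matrix of any rank and unit roundoff $u$, the computed Householder factor is within $O(pq^{3/2}u)$ of a matrix with orthonormal columns. Each column is also reproduced with relative error $O(pq^{3/2}u)$ [3, Theorem 19.4 and the discussion after it]. Barring overflow and underflow, $\epsilon$ and $\epsilon_s$ are then the two unit roundoffs times low-degree polynomials in the dimensions.

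**Theorem 5.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $w_l\ge\|A_l\|$ be positive weights. Suppose that Algorithm 1 completes $k$ steps, that (F1)–(F3) hold, and that*
$$\delta:=\sqrt k\,\big(\epsilon+d^2\,\theta\,N\kappa^{1/N}\epsilon_s\big)\le c_0.$$
*Then the computed matrix $Q$ satisfies $\operatorname{span}\{Q\}=\mathcal G_{k+1}(\mathcal A+\Delta\mathcal A;\widetilde{\mathbf r})$, where*
$$\|\Delta A_l\|\le c_1\delta\,w_l\quad(1\le l\le d),\qquad\|W(\widetilde{\mathbf r}-\mathbf r)\|\le c_1\delta\,\|W\mathbf r\|.$$
*If $\mathbf r$ is simple, so is $\widetilde{\mathbf r}$.*

If $A_d\neq0$, there is a smallest log-concave sequence with $w_0=1$ and $w_l\ge\|A_l\|$. We call its terms the *Newton polygon weights*. The corresponding $\gamma_l$ are the tropical roots of the polynomial $\lambda^d-\sum_lA_l\lambda^{d-l}$.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, the following bounds hold.*

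*(i) (Working precision.) Let $A_d\ne0$ and use the Newton polygon weights, with $N=\max\{1,\lceil\ln\kappa\rceil\}$ and $\epsilon_s\le\epsilon$. Then*
$$\|\Delta A_l\|=O\big(\sqrt k\,d^2(1+\ln\kappa)\,\epsilon\big)\,w_l .$$

*(ii) (Heavily damped quadratic problems.) If, in addition, $d=2$ and $\|A\|^2\ge\|B\|$, then*
$$\max\Big\{\frac{\|\Delta A\|}{\|A\|},\frac{\|\Delta B\|}{\|B\|}\Big\}=O(\sqrt k\,\epsilon)\Big(1+\ln\frac{\|A\|^2}{\|B\|}\Big).$$

*(iii) (Higher precision on short vectors.) Let all $A_l$ be nonzero and take $w_l=\|A_l\|$. If $\epsilon_s\le\epsilon/(\theta N\kappa^{1/N})$, then*
$$\|\Delta A_l\|=O(\sqrt k\,d^2\epsilon)\,\|A_l\|\qquad(1\le l\le d).$$

*Proof.* In (i) we have $\theta=1$ and $N\kappa^{1/N}\le e(1+\ln\kappa)$. In (ii) the Newton polygon weights are $\|A\|$ and $\|B\|$, so $\kappa=\|A\|^2/\|B\|$. Part (iii) is immediate. $\square$

For example, if $\|A\|^2/\|B\|=10^{16}$, the bounds of [7] give no relative accuracy for $B$ in IEEE double precision. Part (ii) uses $37$ short orthogonalizations per step, and the amplification factor is of that order.

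The proof of Theorem 5.1 rests on the next lemma. It shows that errors inserted between equal diagonal factors can be moved to the two ends of the product, with no dependence on the condition number.

**Lemma 5.3.** *Let $D$ be a positive diagonal matrix, and let $g:=\sum_{i=1}^N\|G_i\|_F\le1/15$. Then*
$$(I+G_N)D\cdots(I+G_1)D=L\,D^NK,\qquad\|L-I\|_F,\ \|K-I\|_F\le5g.$$
*If $\mathbf e$ is a coordinate vector with $G_i\mathbf e=0$ for all $i$, then $L\mathbf e=\mathbf e$.*

*Proof.* After a symmetric permutation, the diagonal of $D$ is nonincreasing. For lower triangular $L$, conjugation to $DLD^{-1}$ then does not increase $\|L-I\|_F$. For upper triangular $K$ and $i\ge0$, conjugation to $D^{-i}KD^i$ does not increase $\|K-I\|_F$.

We need a standard fact about the LU factorization. If $\|G\|_F\le1/4$, then $I+G=L'K'$, with $L'$ lower triangular, $K'$ upper triangular, and
$$\|L'-I\|_F,\ \|K'-I\|_F\le2\|G\|_F. \tag{5.1}$$
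To prove it, let $\operatorname{low}(\cdot)$ denote the strictly lower triangular part. By contraction, the equation $X=-\operatorname{low}(G+XG)$ has a solution with $\|X\|_F\le\frac43\|G\|_F\le\frac13$. Then $K'=(I+X)(I+G)$ is upper triangular, and $K'-I$ is the upper triangular part of $G+XG$. With $L'=(I+X)^{-1}$, this gives (5.1). If $G\mathbf e=0$, then $X\mathbf e=0$, and so $L'\mathbf e=\mathbf e$.

Put $\rho_i=\prod_{j\le i}(1+4\|G_j\|_F)-1$. Then $\rho_i\le\exp(4g)-1\le5g\le\frac13$. We show by induction that the product of the first $i$ factors $(I+G_j)D$ equals $L_iD^iK_i$. Here $L_i$ is lower triangular, $K_i$ is upper triangular, and both are within $\rho_i$ of $I$ in the Frobenius norm. We start from $L_0=K_0=I$.

For the induction step, let $\widehat L=DL_{i-1}D^{-1}$ and $G=\widehat L^{-1}G_i\widehat L$. Since $\|\widehat L-I\|_F\le\frac13$, we have $\|G\|_F\le2\|G_i\|_F\le\frac14$. Factor $I+G=L'K'$ as above. Then
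$$(I+G_i)D\,L_{i-1}D^{i-1}K_{i-1}=\widehat LL'K'D^iK_{i-1}=\big(\widehat LL'\big)\,D^i\,\big(D^{-i}K'D^iK_{i-1}\big).$$
By (5.1), both new outer factors are within $(1+\rho_{i-1})(1+4\|G_i\|_F)-1=\rho_i$ of $I$. Finally, if $L_{i-1}\mathbf e=\mathbf e$ and $G_i\mathbf e=0$, then $\widehat L\mathbf e=\mathbf e$ and $G\mathbf e=0$. Hence $L_i\mathbf e=\mathbf e$. $\square$

*Proof of Theorem 5.1.* All short vectors are padded to their final length. Write $\mathbf Q=I_d\otimes Q$ and $\mu=\sqrt{k+1}\,\kappa^{1/N}\epsilon_s$. Note that $\|D\|\,\|D^{-1}\|=\kappa^{1/N}$ and $\Gamma\mathbf Q=\mathbf QD^N$. Also $d^2\theta N\mu\le\sqrt2\,\delta$, so all the smallness conditions below hold when $c_0$ is small enough.

*The long level.* Let $\mathbf Y_0$ hold the $k$ vectors formed in step 2. By (F2), the matrix
$$F_0:=M\mathbf Q\mathbf U_k-\mathbf Q\mathbf Y_0$$
is zero outside its first block row, and $\|F_0\|_F\le\sqrt k\,\epsilon$. Since $\|M\|\le\sqrt{d+1}$, condition (F1) gives $\|\mathbf Y_0\|=O(\sqrt d)$.

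*The short stages.* By (F3),
$$D\mathbf Y_0=\mathbf Y_1\underline H_1'+F_1,\qquad D\mathbf Y_{i-1}=\mathbf Y_iH_i'+F_i\quad(2\le i\le N).$$
Here $\underline H_1'$ is upper Hessenberg with nonzero subdiagonal entries, and the $H_i'$ are nonsingular and upper triangular. The errors satisfy
$$\|D^{-1}F_1\|_F=O(\sqrt d\,\mu),\qquad\|F_i\|_F\le2\sqrt{k+1}\,\epsilon_s\|D\|\quad(i\ge2).$$

Put $G_1=0$, and $G_i=-F_i\mathbf Y_{i-1}^\dagger D^{-1}$ for $i\ge2$. Then $\|G_i\|_F\le4\mu$, and $(I+G_i)D\mathbf Y_{i-1}=\mathbf Y_iH_i'$ for $i\ge2$. Chaining these identities gives
$$(I+G_N)D\cdots(I+G_1)D\,(\mathbf Y_0-D^{-1}F_1)=\mathbf U_{k+1}\underline H_k,\qquad\underline H_k:=H_N'\cdots H_2'\,\underline H_1'.$$
The matrix $\underline H_k$ is upper Hessenberg with nonzero subdiagonal entries. By Lemma 5.3, there are $L$ and $K$ with $\|L-I\|_F,\|K-I\|_F\le20N\mu$ such that
$$D^NK(\mathbf Y_0-D^{-1}F_1)=L^{-1}\mathbf U_{k+1}\underline H_k. \tag{5.2}$$

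*A decomposition with graded residual.* The triple $(Q,L^{-1}\mathbf U_{k+1},\underline H_k)$ is a TOAR decomposition of length $k$. Its basis $\mathbf V_{k+1}=\mathbf QL^{-1}\mathbf U_{k+1}$ satisfies $\|\mathbf V_k^\dagger\|=O(1)$. By (5.2), its residual is given by
$$\begin{aligned}\Gamma^{-1}R&=M\mathbf QL^{-1}\mathbf U_k-\mathbf QK(\mathbf Y_0-D^{-1}F_1)\\
&=F_0+M\mathbf Q(L^{-1}-I)\mathbf U_k-\mathbf Q(K-I)\mathbf Y_0+\mathbf QKD^{-1}F_1.\end{aligned}$$
The last three terms have Frobenius norm $O(\sqrt d\,N\mu)$, and $F_0$ affects only the first block row. Theorem 3.1 therefore applies with
$$\eta_1=O(\sqrt k\,\epsilon+\sqrt d\,N\mu),\qquad\eta_2=O(\sqrt d\,N\mu),\qquad\xi=O(d^{3/2}\theta N\mu).$$
Since $\|T\|\le\sqrt d$, the bounds (3.2) give $\|\Delta A_l\|=O(\delta)w_l$.

*The starting vector.* By (F2), $\mathbf v_1=\mathbf QL^{-1}\mathbf u_1$ is within $O(\delta)$ of $W\mathbf r/\|W\mathbf r\|$. Multiplying the starting vector of Theorem 3.1 by $\|W\mathbf r\|$ does not change the subspace, and gives the stated bound on $\widetilde{\mathbf r}$.

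If $\mathbf r$ is simple, then $m\le k+1$. In this case every $\mathbf Y_i$ begins with the coordinate vector $\mathbf u_1$, which is an eigenvector of $D$. For $i\ge2$, we may therefore choose the first column of $H_i'$ so that the first column of $F_i$ vanishes. Then $G_i\mathbf u_1=0$ for all $i$, and Lemma 5.3 gives $L\mathbf u_1=\mathbf u_1$. Hence $\mathbf v_1$ is simple, and the last claim of Theorem 3.1 completes the proof. $\square$

## 6. Conclusions

In the absence of breakdown, a small weighted residual makes the subspace computed by TOAR an exact Krylov subspace of nearby data, for recurrences of every order. For heavily damped quadratic problems, a normwise residual bound cannot exclude an amplification by $\|A\|^2/\|B\|$, however the problem is scaled. Under (F1)–(F3), grading the second level reduces this factor to its logarithm, without extra work on long vectors or extra precision.

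Some restrictions remain. In working precision, a coefficient lying far below the Newton polygon is perturbed relative to the polygon. For $d=2$ this is the lightly damped case, in which Corollary 5.2(i) gives the same orders as the scaling of Fan, Lin and Van Dooren [2] analyzed in [7]. A bound relative to such a coefficient uses the higher precision of Corollary 5.2(iii), and zero coefficients need not stay zero. Our results concern the subspace computed without restarts, and not the subsequent solution of the projected problem.
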